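# THE MATÉRN TYPE III LIKELIHOOD AT HIGH INTENSITY: AN ASYMPTOTIC PRODUCT FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The likelihood of a Matérn Type III pattern is an integral over the unobserved arrival times of all its points. We show that this integral can be avoided when the primary intensity $\lambda$ is high. Suppose the data are drawn from the model, with known radius, on a torus of volume $n$ in dimension $d\ge2$, and let $n$ and $\lambda$ tend to infinity at any relative rate. Then the normalized likelihood is uniformly approximated by an explicit log-concave product. The product contains one constant, which is found by forward simulation and may be omitted when $\lambda$ is large enough relative to $n$. The maximum likelihood estimator is asymptotically normal and efficient when $\lambda=o(n^d)$. At order $n^d$ there is a Poisson limit, and from there on consistent estimation is impossible. For $\lambda\le n^{d-c}$ with $c>0$, the estimator based on the product remains efficient when the radius is estimated too.

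*Keywords:* Hard core process; jamming; local asymptotic normality; random sequential adsorption.

AMS Subject Classification: Primary 62M30; Secondary 60D05; 62F12

## 1. Introduction

Patterns of trees or of adsorbed particles are often formed one point at a time, with each newcomer excluded from the neighborhood of those already present. Matérn's third model [8] describes this directly. Primary Poisson points of intensity $\lambda$ arrive in random order, and each is kept unless it lies within distance $R$ of a point kept earlier. Usually only the final locations are recorded.

Huber and Wolpert [5] expressed the likelihood as an integral over the missing arrival times and approximated it by perfect simulation. Moment properties were developed in [9], and a data augmentation sampler in [12]. When the order of arrival is recorded, sequential adsorption models have explicit likelihoods [16] and an asymptotic theory [10].

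These works do not describe the likelihood of a dense unordered pattern, although high density is a main reason to prefer Type III to Matérn's other models. Dense patterns are also the most expensive for the method of [5]. In a window of volume $n$ its estimator has about $\lambda n$ factors, and the time per sample was observed to grow roughly linearly in $\lambda$.

This paper shows that high intensity makes the problem simple. Let $V$ be the volume covered by none of the balls of radius $R$ about the data points, and let $v_x$ be the volume covered by the ball about $x$ alone. For data from the model, the likelihood is asymptotically proportional to

$$G_b(\lambda)=e^{-\lambda(V+b)}\prod_{x}\bigl(1-e^{-\lambda v_x}\bigr),\tag{1.1}$$

where $b\ge0$ is a small correction. This has the form of Fisher's likelihood for a dilution assay [4].

Section 2 compares (1.1) with the exact likelihood and states the results. Section 3 studies the last vacancies in a dense pattern, and Section 4 uses them to approximate the score. Section 5 proves the main theorems, gives an algorithm for $b$, and treats an unknown radius.

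## 2. The Likelihood and the Product Formula

Let $\mu$ be a finite measure on a complete separable metric space $\mathcal S$. Let $\Pi$ be a Poisson process of *arrivals* on $\mathcal S\times(0,\infty)$ with intensity $\mu(dx)\,dt$. An arrival is *seen* if its distance from every earlier seen point exceeds $R$. The set $X_\lambda$ of points seen by time $\lambda$ is the Matérn III process of intensity $\lambda$, and $X_\infty$ is the *jammed* pattern. Write

$$f_Y(y)=\operatorname{dist}(y,Y),\qquad U_t=\{f_{X_t}>R\},$$
$$V(Y)=\mu\{f_Y>R\},\qquad v_x(Y)=V(Y\setminus\{x\})-V(Y).$$

We call $U_t$ the *vacant set* and $v_x$ the *private volume* of $x$. Private volumes of seen points are almost surely positive.

### 2.1. An inequality for the score

By [5, (2.6)], with time marks rescaled to $[0,\lambda]$, the likelihood of a pattern $X$ is a constant multiple of

$$g(\lambda)=e^{-\lambda V}\int_{[0,\lambda]^X}e^{-\Psi(t)}\,dt,\qquad \Psi(t)=\int_{\{f_X\le R\}}\min\{t_x:\operatorname{dist}(x,y)\le R\}\,\mu(dy).\tag{2.1}$$

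Put $\varphi(u)=u/(e^u-1)$. The scores of $g$ and $G_0$ with respect to $\log\lambda$ are

$$S_\lambda=\lambda g'(\lambda)/g(\lambda),\qquad T_\lambda=\sum_{x\in X}\varphi(\lambda v_x)-\lambda V .$$

For $b\ge0$, $\log G_b$ is concave both in $\lambda$ and in $\log\lambda$. Define $\beta(\lambda)=\mathrm E_\lambda T_\lambda/\lambda$.

**Lemma 2.1.** *For every pattern, $S_\lambda\le T_\lambda$. Consequently $\mathrm E_\lambda|S_\lambda-T_\lambda|=\lambda\beta(\lambda)$.*

*Proof.* The function $\Psi(t)-v_xt_x$ is nondecreasing in $t_x$, so

$$\int_0^\lambda e^{-\Psi}\,dt_x\ \ge\ \frac{e^{\lambda v_x}-1}{v_x}\;e^{-\Psi}\big|_{t_x=\lambda}.$$

Differentiating the integral in (2.1) gives one boundary term for each $x$. By the display, that term is at most $v_x/(e^{\lambda v_x}-1)$ times the integral. Finally, $\mathrm E_\lambda S_\lambda=0$. ∎

Given $\lambda_0$, write $Z(\lambda)=g(\lambda)/g(\lambda_0)$ and $Z_b(\lambda)=G_b(\lambda)/G_b(\lambda_0)$.

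**Lemma 2.2.** *Fix $b\ge0$ and an interval $\Lambda\ni\lambda_0$. Then $|Z-Z_b|\le D\max(1,Z_b)$ on $\Lambda$, where*

$$\mathrm E_{\lambda_0}D=\int_\Lambda \mathrm E_\lambda|S_\lambda-T_\lambda+\lambda b|\,\frac{d\lambda}{\lambda}.$$

*Proof.* Take $D=\int_\Lambda Z_b\,|(Z/Z_b)'|\,d\lambda=\int_\Lambda Z\,|S_\lambda-T_\lambda+\lambda b|\,d\lambda/\lambda$. Between $\lambda_0$ and $\lambda$, log-concavity gives $Z_b\ge\min(1,Z_b(\lambda))$. Hence $|Z/Z_b-1|\le D/\min(1,Z_b)$. ∎

### 2.2. Main results

Let $d\ge2$, and let $\mathcal S$ be the cubic flat torus of volume $n$ with Lebesgue measure. The radius is known, and we scale it to $R=1$. The data are $X=X_{\lambda_n}$, where $n\to\infty$ and $\lambda_n\to\infty$. The positive constants $\kappa$ and $\eta$ below depend only on $d$. Set

$$N(\lambda)=\kappa n\lambda^{-1/d},\qquad I(\lambda)=\tfrac1d\,\Gamma\!\left(2+\tfrac1d\right)\zeta\!\left(2+\tfrac1d\right)N(\lambda).$$

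**Theorem 2.1.** *Let $b=\beta(\lambda_n)$ if $\lambda_n<n^{d-\eta}$, and $b=0$ otherwise. Then*

$$\sup_{\lambda>0}\left|\frac{g(\lambda)}{\sup g}-\frac{G_b(\lambda)}{\sup G_b}\right|\longrightarrow0\quad\text{in probability.}$$

*For the prior proportional to $\lambda^{-1-1/(2d)}$ on $[1,\infty)$, the total variation distance between the posteriors computed from $g$ and from $G_b$ also tends to zero in probability. Both statements remain true when $b$ is computed from the data by Algorithm 5.1.*

**Theorem 2.2.** *Write $N=N(\lambda_n)$ and $I=I(\lambda_n)$.*

*(a) If $\lambda_n=o(n^d)$, the Fisher information for $\log\lambda$ is asymptotic to $I$. Uniformly for bounded $h$,*

$$\log\frac{g(\lambda_ne^{h/\sqrt I})}{g(\lambda_n)}=h\Delta_n-\frac{h^2}2+o_P(1),\qquad \Delta_n\Rightarrow\mathsf N(0,1).$$

*Every global maximizer $\hat\lambda$ of $g$ is efficient: $\sqrt I\log(\hat\lambda/\lambda_n)=\Delta_n+o_P(1)$. Moreover $(1+\frac1d)\,\zeta(2+\frac1d)\,\hat\lambda V/I\to1$ in probability.*

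*(b) If $N\to\nu\in(0,\infty)$, then $\{\lambda_nv_x\}$ converges to a Poisson process with mean measure $\nu(1-e^{-u})\,d(u^{1/d})$. Jointly, $\lambda_nV$ converges to the sum of the points of an independent Poisson process with mean measure $\nu e^{-u}\,d(u^{1/d})$. Also $\mathrm P(X=X_\infty)\to e^{-\nu\Gamma(1+1/d)}$.*

*(c) If $\lambda_n/n^d\to\infty$, then $\mathrm P(X=X_\infty)\to1$.*

*In cases (b) and (c), no estimator of $\log\lambda$ is consistent under both $\lambda_n$ and $2\lambda_n$.*

In the plane, part (a) gives a standard error for $\log\hat\lambda$ of about $(2.01\,\hat\lambda V)^{-1/2}$.

### 2.3. Connection with random sequential adsorption

Feder [3] observed that sequential adsorption approaches jamming at rate $t^{-1/d}$. Pomeau [11] and Swendsen [15] explained this heuristically by small isolated holes that fill independently. Their picture underlies (1.1). We need it with error bounds and in terms of private volumes, so Section 3 proves the required version. The passage from local saturation to spatial independence in Lemma 3.3 follows the strategy of Schreiber, Penrose and Yukich [14].

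Below, $c$ and $C$ are positive constants that may change from line to line. The constant $\eta\le1$ is decreased finitely many times.

## 3. The Last Vacancies

In this section $\mathcal S=\mathbb R^d$, and $B_r$ is the ball of radius $r$ about the origin. A single $\Pi$ drives the processes $X^R_t$ and $U^R_t$ for all $R\in[1,2]$.

A *descending chain* is a sequence of arrivals with decreasing times and steps of length at most 2. The expected number of such chains with $k$ points that start in $B_r\times(0,t]$ is at most $r^d(Ct)^k/k!$. All chains are therefore finite, and the processes are well defined.

### 3.1. Holes in generic patterns

For a set $\sigma$ of $d+1$ points, let $z_\sigma$ and $R_\sigma$ be its circumcenter and circumradius. Call a finite set $Y$ *$\delta$-generic* if:

1. every $(d+1)$-subset spans a simplex of volume at least $\delta$, whose circumcenter is at least $\delta$ from each facet hyperplane and whose circumsphere is at least $\delta$ from each other point of $Y$;
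2. the circumradii of these simplices and the distances between pairs of points all differ from one another by at least $\delta$.

For $r,s\ge1$ and $\delta<1$,

$$\mathrm P\bigl(\text{the arrivals in }B_r\times(0,s]\text{ are not }\delta\text{-generic}\bigr)\le C(r^ds)^{2d+2}\delta^{c}.\tag{3.1}$$

To see this, note that each condition has the form $|F|\ge\delta$. Here $F$ is an algebraic function of at most $2d+2$ points, homogeneous of positive degree and nonzero almost everywhere. It satisfies a polynomial equation $\sum_k a_kF^k=0$ with $a_0\not\equiv0$. After rescaling to $B_1$, the inequality $|F|<\delta$ forces $|a_0|\le C\delta$. For a nonzero polynomial on a bounded set, this holds on a set of measure at most $C\delta^c$ [2]. Summing over tuples gives (3.1).

Define the *hole* $H_\sigma(R)=\{y\in\operatorname{conv}\sigma:f_\sigma(y)>R\}$. Averaging squared distances with barycentric weights gives

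$$f_\sigma(y)^2\le R_\sigma^2-|y-z_\sigma|^2\qquad(y\in\operatorname{conv}\sigma).\tag{3.2}$$

Suppose that $\delta$ is small, that $z_\sigma+B_\delta\subseteq\operatorname{conv}\sigma$, and that $0<r=R_\sigma-R\le\delta^3$. Then

$$|H_\sigma(R)|=c_\sigma r^d(1+O(\delta)),\qquad c_\sigma\ge|B_1|,\tag{3.3}$$

where $c_\sigma$ depends only on $\sigma$.

Indeed, let $p(h)=\max_{x\in\sigma}h\cdot(x-z_\sigma)/R_\sigma$, so that $\delta|h|/3\le p(h)\le|h|$. Put $r'=(R_\sigma^2-R^2)/(2R_\sigma)=r(1+O(r))$. The condition $f_\sigma(z_\sigma+h)>R$ reads $p(h)<r'+|h|^2/(2R_\sigma)$. On the hole, (3.2) gives $p(h)<2r'$, and so $|h|^2\le C\delta r$. The centered hole thus lies between $\{p<r'\}$ and $\{p<r'(1+C\delta)\}$. This proves (3.3) with $c_\sigma=|\{p<1\}|$.

**Lemma 3.1.** *Let $R\in[1,2]$, and let $\epsilon$ and $\delta$ be small.*

*(a) If $f_Y(y)>R$ and $f_Y\le R+\epsilon$ on $y+B_{3\sqrt\epsilon}$, then $y$ is interior to the convex hull of the points of $Y$ within distance $R+5\sqrt\epsilon$ of it.*

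*(b) Let $Y$ be $\delta$-generic, with $f_Y\le R+\delta^5$ on $B_{16}$. If $U=\{f_Y>R\}$ meets $B_{15}$, then some simplex $\sigma\subseteq Y$ satisfies*

$$z_\sigma\in\operatorname{conv}\sigma,\qquad f_Y(z_\sigma)=R_\sigma\le R+\delta^5,\qquad U\cap B_{15}\subseteq H_\sigma(R)\subseteq U.$$

*Proof.* (a) Otherwise there is a unit vector $u$ with $(x-y)\cdot u\le0$ for all those points $x$. The point $y+\frac52\sqrt\epsilon\,u$ has squared distance at least $R^2+\frac{25}4\epsilon>(R+\epsilon)^2$ from them. Its distance from the rest of $Y$ exceeds $R+\frac52\sqrt\epsilon$. This is a contradiction.

(b) Let $y\in U\cap B_{15}$. By (a), $y$ lies in a simplex $\sigma=\{x_0,\dots,x_d\}\subseteq Y$ with $R<|x_i-y|\le R+5\delta^{5/2}$. The equations

$$2(x_i-x_0)\cdot(z_\sigma-y)=|x_i-y|^2-|x_0-y|^2$$

and the lower bound on the volume of $\sigma$ give $|z_\sigma-y|+|R_\sigma-R|\le C\delta^{3/2}<\delta/10$.

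Genericity now has three consequences. The simplex $\sigma$ is the same for all $y$. It contains $z_\sigma$. All other points of $Y$ are at distance at least $R_\sigma+\delta$ from $z_\sigma$. Hence $R_\sigma=f_Y(z_\sigma)\le R+\delta^5$. By (3.2) the hole lies within $\delta$ of $z_\sigma$, so it is contained in $U$. ∎

**Lemma 3.2.** *For each $s\ge1$ there is an event of probability at least $1-Cs^{-c}$, determined by the arrivals in $B_{20}\times(0,s]$, on which the following holds for all $R\in[1,2]$ and $t\ge s$. If $U_t^R$ meets $B_{12}$, then $U^R_t\cap B_{15}$ is a single hole $H_\sigma(R)$ of diameter less than $1/2$. Here $\sigma\subseteq X^R_s$, $z_\sigma\in\operatorname{conv}\sigma$, and $f_{X_t^R}(z_\sigma)=R_\sigma$.*

*Proof.* Let $K$ bound the number of seen points in $B_{20}$. Choose times $s_0<\dots<s_{K+1}=s$ with $s_{j+1}=s_j^{5kd+1}$, and put $\delta_j=s_j^{-k}$. For each $j\le K$ require that:

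- the arrivals in $B_{20}\times(0,s_j]$ are $\delta_j$-generic;
- every point of $B_{16}$ is within $\delta_j^5$ of an arrival with time in $(s_j,s_{j+1}]$.

For a large constant $k$, (3.1) and a union bound give the stated probability. We may assume that $s$ is large.

For each $R$, some interval $(s_j,s_{j+1}]$ produces no seen point in $B_{20}$. Every arrival near $B_{16}$ in that interval is then within $R$ of $Y=X^R_{s_j}\cap B_{20}$, so Lemma 3.1(b) applies. A hole that meets $B_{12}$ is at distance more than $5/2$ from the rest of the vacant set. It therefore stays unchanged until an arrival falls in it, and then disappears. ∎

Call a site of $d^{-1}\mathbb Z^d$ *good at time $s$* if this event holds when centered there. A *cluster* is a class of vacant points connected by steps of length at most 2 within the vacant set. Distinct clusters evolve without interaction.

**Lemma 3.3.** *(a) For $K\ge10$, the probability that for some $R\in[1,2]$ a cluster of $U^R_s$ meets both $B_1$ and $B_K^c$ is at most $(Cs^{-c})^K$.*

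*(b) There is a constant $s_*$ and, for large $r$, an event of probability at least $1-Ce^{-cr}$ determined by the arrivals in $B_r\times(0,s_*]$, with the following property. On this event, for all $R\in[1,2]$, the seen points in $B_{r/4}$ do not depend on the arrivals outside $B_r$.*

*Proof.* (a) Each point of such a cluster has another at a distance in $[1,3]$, so its nearest site is not good. This gives a path of at least $cK$ distinct sites that are not good, with bounded steps. There are at most $C^K$ such paths. Each contains $cK$ sites whose events are independent.

(b) Choose $s_*$ so that the bound in (a) is at most $e^{-K}$. Exclude descending chains before time $s_*$ from $B_{3r/4}$ to $B_{r-2}^c$. Exclude also paths as in (a) from $B_{r/4+1}$ to $B_{r/2-1}^c$. The first exclusion determines the pattern in $B_{3r/4}$ at time $s_*$. The second confines the clusters that meet $B_{r/4}$ to $B_{r/2}$. ∎

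### 3.2. Varying the radius

The next lemma says that few different patterns occur as $R$ varies. The reason is that each seen point is a record value in an independent sequence.

**Lemma 3.4.** *Let $\mathcal M$ be the number of distinct sets $X^R_\lambda\cap B_{20}$ for $R\in[1,2]$. For every $\alpha>0$ there is an event $\Omega$ with $\mathrm P(\Omega^c)\le C_\alpha\lambda^{-2}$ and $\mathrm E[\mathcal M^2;\Omega]\le C_\alpha\lambda^\alpha$.*

*Proof.* Put $s'=\lambda^{\alpha/5}$ and $\ell=\log^2\lambda$, where we may take $\alpha<1$. Let $\Omega$ be the event that Lemma 3.3(b) applies with $r=\ell$ and that, for all $R$, the clusters at time $s'$ meeting $B_{20}$ lie in $B_K$. For a large constant $K=K(\alpha)$ it has the required probability.

Condition on the arrivals up to time $s'$. The distances between those in $B_\ell$ cut $[1,2]$ into intervals, whose number has second moment at most $C(\ell^ds')^4$. On each interval $X^R_{s'}\cap B_{K+4}$ is constant.

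Fix an interval, and let $W\subseteq B_K$ be the union over its values of $R$ of the clusters meeting $B_{20}$. These vacant sets are nested, so $W\cap U^R_{s'}$ is a union of clusters for each $R$. The further evolution in $W$ therefore uses only arrivals in $W$.

If the current pattern is $Y$, the next seen point in $W$ is the first arrival with $f_Y>R$. Whatever $R$ is, this arrival is a strict record of the sequence of values of $f_Y$. Thus all the patterns lie in a tree of bounded depth, in which the children of a node are its records before time $\lambda$.

The number $J$ of strict records among $k$ independent identically distributed variables satisfies $\mathrm E2^J\le\prod_{i\le k}(1+1/i)=k+1$. At each node, therefore, $\mathrm P(J\ge j)\le C_\alpha\lambda2^{-j}$. Apply Minkowski's inequality and the strong Markov property at the $j$th record. Each level of the tree multiplies the bound on the conditional $L^2$ norm of its size by at most

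$$1+\sum_j\mathrm P(J\ge j)^{1/2}\le C_\alpha\log\lambda.$$

Summing over the intervals completes the proof. ∎

### 3.3. Pockets

For large $\lambda$, fix the scales

$$\ell=\log^2\lambda,\quad w=\ell/\lambda,\quad \epsilon=(2^{d+1}w/|B_1|)^{1/d},\quad \delta=\lambda^{-1/(6d)},\quad s=\lambda^a .$$

The constant $a\in(0,1/4)$ is so small that (3.1), with $r=10\ell$, is $O(\lambda^{-c})$. Note that $\epsilon\le\delta^5$.

Take $R=1$. A *pocket* is a nonempty subset of $U_s$ of diameter less than 1, all of whose points are more than 1 from all other points of $U_s$. A pocket receives exactly one seen point, and that point's private volume is always the volume of the pocket.

Call $x\in X_\infty$ *tight* if $v_x(X_\infty)\le w$. Call the origin *exceptional* if one of the following occurs:

- (E1) some point of $U_{\lambda/2}\cap B_1$ lies in no pocket;
- (E2) some tight point in $B_1$ lies in no pocket;
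- (E3) there is a tight point in $B_1$ and another in $B_{4\ell}$.

**Proposition 3.1.** *The origin is exceptional with probability at most $C\lambda^{-1/d-\eta}$.*

*Proof.* Let $\mathcal E_R$ be the corresponding event for radius $R$, with lengths multiplied by $R$, volumes by $R^d$ and times by $R^{-d}$. By scaling, $\mathrm P(\mathcal E_R)$ does not depend on $R$. We show that $\mathcal E_R$ requires $R$ to lie in a short random set, and also requires an unlikely event that does not involve $R$.

Let $\mathcal C$ be the set of $R\in[1,2]$ for which some point of $X^R_\infty\cap B_{10}$ has another within distance $R+\epsilon$. Add to $\Omega$ the requirement that every point of $B_{14}$ be within $\epsilon$ of an arrival before time $2^{-d-1}\lambda$. This costs probability $O(\lambda^{-2})$. It ensures that $f_{X^R_t}\le R+\epsilon$ on $B_{14}$ at all later times.

On $\Omega$, the event $\mathcal E_R$ implies $R\in\mathcal C$. For (E1), consider the seen point that eventually covers the vacancy. For (E2) and (E3), a point with no neighbor within $R+\epsilon$ has a private ball of radius $\epsilon$, so it is not tight.

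If $R\in\mathcal C$ and $\Omega$ occurs, then $(R,R+\epsilon]$ contains either a distance between points of $X^R_\lambda\cap B_{20}$ or the maximum of $f_{X_\lambda^R}$ on $B_{13}$. Each pattern supplies boundedly many such numbers. Hence

$$|\mathcal C|\le C\epsilon\mathcal M\quad\text{on }\Omega.\tag{3.4}$$

Let $\mathcal G$ be the event that all sites in $B_{9\ell}$ are good at time $2^{-d}s$, that the arrivals in $B_{10\ell}\times(0,s]$ are $\delta$-generic, and that Lemma 3.3(b) applies with $r=\ell$. Then $\mathrm P(\mathcal G^c)\le C\lambda^{-c}$. We claim that $\mathcal G$ excludes every $\mathcal E_R$.

Fix any cut time in $[2^{-d}s,s]$, and call points early or late accordingly. By Lemma 3.2, each vacancy in $B_{8\ell}$ at the cut time belongs to an isolated hole. This excludes (E1).

Suppose $x\in X^R_\infty\cap B_{8\ell}$ has private volume at most $2^dw$. Its private region contains no ball of radius $\epsilon$. Lemma 3.1(a), applied to $X^R_\infty\setminus\{x\}$, gives at least $d+1\ge3$ neighbors within $R+5\sqrt\epsilon$. At most one of them is late. If $x$ were early, two distances between early points would differ by less than $\delta$. So $x$ is late, which excludes (E2).

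The hole $H_\sigma(R)$ filled by $x$ contains a ball of radius $R_\sigma-R$, so $0<R_\sigma-R\le\epsilon$. By genericity, at most one simplex has this property. This excludes (E3).

Now (3.4), Lemma 3.4 with small $\alpha$, and the Cauchy–Schwarz inequality give

$$\mathrm P(\mathcal E_1)=\int_1^2\mathrm P(\mathcal E_R)\,dR\le \mathrm E[|\mathcal C|;\Omega\cap\mathcal G^c]+\mathrm P(\Omega^c)\le C\lambda^{-1/d-\eta}.\tag{3.5}$$

∎

**Proposition 3.2.** *For $R=1$, let $m(v)$ be the intensity of points of $X_\infty$ with private volume at most $v$. Then $m(v)\sim\kappa v^{1/d}$ as $v\to0$, for some $\kappa\in(0,\infty)$.*

*Proof.* Fix a small $h>0$. Take Lipschitz probability densities $\chi$ and $\omega$ with compact supports in $B_1$ and $(1,1+h)$, and put

$$\Phi(v)=\int\sum_{x\in X^R_\infty}\chi(x)\mathbf 1\{v_x\le v\}\,\omega(R)\,dR .$$

By scaling, $\mathrm E\Phi(v)=\int R^{-d}m(vR^{-d})\,\omega(R)\,dR$.

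Let $v\in[1/(2\lambda),1/\lambda]$ and work on $\mathcal G\cap\Omega$, with cut time $s$. Each point counted fills a hole $H_\sigma(R)=U_s^R\cap B_{15}$ with $z_\sigma\in B_2$ and $R\in[R_\sigma-\epsilon,R_\sigma)$. Let $\Sigma$ be the set of simplices for which Lemma 3.2 gives such a hole at some $R$ in the support of $\omega$.

For $\sigma\in\Sigma$, no distance between early arrivals in $B_\ell$ lies in $[R_\sigma-\epsilon,R_\sigma)$. So $X^R_s\cap B_{20}$ is constant on that interval. The maximum of its distance function on $B_{15}$ is $R_\sigma$, which identifies $\sigma$. Hence $\#\Sigma\le\mathcal M$, and Lemma 3.2 gives $U_s^R\cap B_{15}=H_\sigma(R)$ throughout the interval. By (3.2) and (3.3),

$$v^{-1/d}\Phi(v)=\sum_{\sigma\in\Sigma}c_\sigma^{-1/d}\chi(z_\sigma)\omega(R_\sigma)+O(\delta\mathcal M).$$

The sum does not depend on $v$. Off $\mathcal G\cap\Omega$, use $\Phi(v)\le C|\mathcal C|$ and (3.5). It follows that $v^{-1/d}\mathrm E\Phi(v)$ varies by $O(\lambda^{-c})$ on $[1/(2\lambda),1/\lambda]$. Summing over dyadic intervals, it has a finite limit as $v\to0$.

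Since $m$ is increasing, the upper and lower limits of $v^{-1/d}m(v)$ are finite and differ by a factor at most $(1+h)^{d+1}$. Letting $h\to0$ shows that $\kappa$ exists.

For positivity, take a maximal set with all distances greater than 1 in a torus of side 100, and extend it periodically. The maximum of its distance function is less than its minimum spacing. This remains true after a small generic periodic perturbation. By Lemma 3.1(a), the maximum is then attained once per period, at the interior circumcenter of a simplex. Move that point to the origin and rescale the maximum to $3/2$.

With positive probability, the arrivals in $B_{23}\times(0,1]$ are a small perturbation of the part of this set in $B_{20}$. Let $\sigma$ be the perturbed simplex. For $R=R_\sigma-r$ with $r$ small, all these arrivals are seen, and they leave an isolated hole of volume at most $Cr^d$. Integrating over $R$ gives $m(v)\ge cv^{1/d}$. ∎

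## 4. The Score

Return to the torus, with $R=1$. Throughout this section $\lambda_*\le\lambda\le n^{d+1}$, where $\lambda_*$ is a large constant, and $N=N(\lambda)$. Then $\ell$ is much smaller than the side of the torus. Lemma 3.3(b) transfers the estimates of Section 3 with error $O(e^{-c\ell})$ per unit volume.

Partition the torus into congruent cubes $Q$ with diameter in $[1/2,1)$. A cube is exceptional if its center is. We have

$$\mathrm P(\lambda|U_\lambda\cap Q|>u)\le e^{-u}.\tag{4.1}$$

Indeed, on this event $Q$ has received no seen point, although the accumulated hazard of receiving one exceeds $u$.

Let $u_k$ be the volumes of the pockets, and let $\xi_k$ indicate that pocket $k$ is filled by time $\lambda$. Given the history up to time $s$, the $\xi_k$ are independent with means $1-e^{-(\lambda-s)u_k}$. They are also independent of the evolution outside the pockets.

**Lemma 4.1.** *Let $F$ be continuously differentiable on $[0,\infty)$, with $F$ and $F'$ decaying exponentially. For $t\le\infty$, the points outside pockets contribute $O(N\lambda^{-\eta})$ in $L^1$ to $\sum_{x\in X_t}F(\lambda v_x(X_t))$. As $\lambda\to\infty$:*

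*(a) $N^{-1}\mathrm E\sum_kF(\lambda u_k)\to\int F(u)\,d(u^{1/d})$, uniformly in $n$;*

*(b) if $N\to\infty$, then $N^{-1}\sum_kF(\lambda u_k)$ has the same limit in probability;*

*(c) if $N\to\nu\in(0,\infty)$, then $\{\lambda u_k\}$ converges to a Poisson process with mean measure $\nu\,d(u^{1/d})$.*

*Proof.* Private volumes only shrink with time. The first claim therefore follows from (E2) and Proposition 3.1. It lets us replace the $u_k$ by the private volumes of $X_\infty$.

Part (a) follows from Proposition 3.2, integration by parts and dominated convergence.

For (b), split the sum by cubes. The variances add to $O(N)$. By (E3), distinct cubes within distance $3\ell$ have covariance $O(\lambda^{-1/d-\eta}+\lambda^{-2/d})$. By Lemma 3.3(b), cubes at distance $r>3\ell$ have covariance $O(e^{-cr})$. The total variance is thus $O(N)$.

For (c), fix disjoint bounded intervals. Consider the indicators that a given cube contains a point with $\lambda v_x$ in a given interval. With probability tending to one, no cube contains two such points, and all the indicators can be computed from arrivals within distance $\ell$. By [1, Theorem 2], locally dependent indicators are within $C(b_1+b_2)$ in total variation of independent Poisson variables with the same means. Here $b_1$ sums products of means over neighboring pairs, and $b_2$ sums joint probabilities over distinct neighboring pairs. In our case $b_1+b_2\le Cn\ell^d(\lambda^{-2/d}+\lambda^{-1/d-\eta})\to0$. ∎

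**Lemma 4.2.** *Let $\Xi_Q$ be determined by the seen points within distance 10 of $Q$ and their times. Suppose $|\Xi_Q|\le C\lambda$ and $\mathrm E\Xi_Q^2+\mathrm E\Xi_Q^4\le q$, where $q\ge\lambda^{-2}$. Then, for $p=2,4$,*

$$\Bigl\|\sum_Q(\Xi_Q-\mathrm E\Xi_Q)\Bigr\|_p\le C\ell^d\{(nq)^{1/2}+(nq)^{1/p}\}.$$

*Proof.* Condition $\Xi_Q$ on the arrivals within distance $2^j\ell$, for $j=0,1,\dots$, and telescope. The terms at level $j$ split into $C(2^j\ell)^d$ independent families. For $j\ge1$, Lemma 3.3(b) bounds their second and fourth moments by $C\lambda^4e^{-c2^j\ell}$. To each family apply Rosenthal's inequality [13] for independent centered variables,

$$\Bigl\|\sum Y_i\Bigr\|_p\le C\Bigl\{\Bigl(\sum \mathrm EY_i^2\Bigr)^{1/2}+\Bigl(\sum\mathrm E|Y_i|^p\Bigr)^{1/p}\Bigr\},$$

and sum over families and levels. ∎

The score of the pocket indicators is

$$A=\sum_k\Bigl\{\xi_k\frac{\lambda u_k}{e^{(\lambda-s)u_k}-1}-(1-\xi_k)\lambda u_k\Bigr\}.$$

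Put $\iota(u)=u^2/(e^u-1)$ and $\psi(u)=\iota(u)/(1-e^{-u})$. The function $\psi$ is decreasing, and

$$-\lambda^2(\log G_b)''(\lambda)=\sum_x\psi(\lambda v_x).\tag{4.2}$$

**Proposition 4.1.** *Under $\mathrm P_\lambda$:*

*(a) $\|S_\lambda-T_\lambda+\lambda\beta(\lambda)\|_2+\|S_\lambda-A\|_2\le\sqrt N\lambda^{-\eta}$;*

*(b) $\mathrm ES_\lambda^2\sim I(\lambda)$ as $\lambda\to\infty$, uniformly in $n$;*

*(c) $\lambda\beta(\lambda)+\lambda^2|\beta'(\lambda)|\le N\lambda^{-\eta}$;*

*(d) $-\lambda^2\frac{d}{d\lambda}\mathrm E_\lambda V\ge cN$, and $\|\lambda(V-\mathrm EV)\|_4\le\ell^C(N^{1/2}+N^{1/4})$.*

*Proof.* (a) A pattern with parameter $\lambda'$ near $\lambda$ can be generated as follows. Keep the history up to time $s$. Fill pocket $k$ with probability $1-e^{-(\lambda'-s)u_k}$, at a uniform location. Outside the pockets, run to time $\lambda$, with the arrival rate multiplied by $2\lambda'/\lambda-1$ during $(\lambda/2,\lambda]$.

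The score of this larger experiment at $\lambda'=\lambda$ is $A+2M$. Here $M$ is the number of points seen outside pockets during $(\lambda/2,\lambda]$, minus its compensator. For fixed $n$ the likelihood ratios and their derivatives are locally bounded, so

$$S_\lambda=\mathrm E[A+2M\mid X_\lambda].$$

The second moment of $M$ is the expected number of points it counts. By (E1), this is $O(N\lambda^{-\eta})$.

Write $T_\lambda-A=\sum_Q\Xi_Q$, assigning terms by location. Empty pockets cancel, and a filled pocket leaves $O(s/\lambda)$. What remains is $\varphi(\lambda v_x)$ for each point outside pockets, and $-\lambda$ times the vacant volume outside pockets. Thus $\Xi_Q=O(\lambda^{-3/4})$ unless $Q$ is exceptional. By (4.1) and Proposition 3.1,

$$\mathrm E|\Xi_Q|^p\le C\ell^4\lambda^{-1/d-\eta}\qquad(p=1,2,4).\tag{4.3}$$

Since $\mathrm EA=0$, Lemma 4.2 gives $\|T_\lambda-\lambda\beta-A\|_2\le\sqrt N\lambda^{-\eta}$, after decreasing $\eta$. Now $T_\lambda$ is a function of $X_\lambda$, and conditional expectation contracts $L^2$. This proves (a).

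(b) The conditional variance of $A$ is $\sum_k\iota(\lambda u_k)+O(ns/\lambda)$. Use (a), Lemma 4.1(a), and $\int\iota\,d(u^{1/d})=\frac1d\Gamma(2+\frac1d)\zeta(2+\frac1d)$.

(c) The bound on $\lambda\beta$ is (4.3) with $p=1$. Differentiating the definition of $\beta$ gives

$$\lambda^2\beta'=\mathrm E[T_\lambda S_\lambda]-\mathrm E\sum_x\psi(\lambda v_x).$$

Both terms equal $\mathrm E\sum_k\iota(\lambda u_k)+O(N\lambda^{-\eta})$. For the first, use (a) and $\mathrm ES_\lambda=0$. For the second, use Lemma 4.1 and the conditional means of the $\xi_k$.

(d) The vacant set outside pockets only shrinks with time. Hence $-\frac d{d\lambda}\mathrm E_\lambda V\ge\mathrm E\sum_ku_k^2e^{-\lambda u_k}$, and Lemma 4.1(a) gives the first bound. The expected number of empty pockets is $O(N)$, so (E1) gives

$$\mathrm P(U_\lambda\cap Q\ne\emptyset)\le C\lambda^{-1/d}.\tag{4.4}$$

The second bound follows from (4.1), (4.4) and Lemma 4.2. ∎

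## 5. From the Score to the Likelihood

Write $\lambda_0=\lambda_n$, $N_0=N(\lambda_0)$, $I=I(\lambda_0)$ and $\ell=\log^2\lambda_0$. The prior of Theorem 2.1 is proportional to $\varpi(d\lambda)=\sqrt{N(\lambda)}\,d\lambda/\lambda$ on $[1,\infty)$. Passing to subsequences, we may assume that one of the three cases of Theorem 2.2 holds.

### 5.1. Limits of the product

*Suppose $N_0\to\infty$.* Given the history up to time $s$, the variable $A$ is a sum of independent centered terms. By Lemma 4.1, their variances add to $I(1+o_P(1))$ and their third absolute moments add to $O_P(N_0)$. Lyapunov's theorem and Proposition 4.1(a) give $\Delta_n:=S_{\lambda_0}/\sqrt I\Rightarrow\mathsf N(0,1)$.

Lemma 4.1, (4.1), (E1) and the conditional Chebyshev inequality give, in probability and for fixed $r>0$,

$$\frac1{N_0}\sum_x\psi(r\lambda_0v_x)\to\int\psi(ru)(1-e^{-u})\,d(u^{1/d}),\qquad \frac{\lambda_0V}{N_0}\to\tfrac1d\Gamma\!\left(1+\tfrac1d\right).\tag{5.1}$$

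Call a possibly random $b\ge0$ *accurate* if $\lambda_0|b-\beta(\lambda_0)|=o_P(\sqrt{N_0})$. By Proposition 4.1(c), $b=0$ is accurate when $N_0=O(\lambda_0^\eta)$. This includes the range $\lambda_0\ge n^{d-\eta}$.

For accurate $b$, Taylor's formula, (4.2), (5.1) and the monotonicity of $\psi$ give

$$\log Z_b(\lambda_0e^{h/\sqrt I})=h\Delta_n-h^2/2+o_P(1),\tag{5.2}$$

uniformly for bounded $h$. The left side is concave in $h$, which supplies exponential tail bounds. Hence $Z_b-e^{h\Delta_n-h^2/2}\to0$ in probability, both uniformly and in $L^1(\varpi)$. Also $T_{\lambda_0}=o_P(N_0)$, so by (4.2) and (5.1) the maximizer $\tilde\lambda$ of $G_0$ satisfies $\tilde\lambda/\lambda_0\to1$.

*Suppose $N_0\to\nu\in(0,\infty)$.* With probability tending to one, no cube is exceptional. Theorem 2.2(b) follows by marking the Poisson limit in Lemma 4.1(c) with the $\xi_k$. Lemma 4.1(a) controls the contribution of large values of $\lambda_0u_k$.

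In particular, $\sup Z_0\le e^{\lambda_0V}\prod_x(1-e^{-\lambda_0v_x})^{-1}$ is tight. Moreover $T_{r\lambda_0}$ converges to a limit that tends almost surely to infinity as $r\downarrow0$. By concavity in $\log\lambda$, the supremum and the $\varpi$-integral of $Z_0$ over $\lambda\le r_n\lambda_0$ tend to zero whenever $r_n\to0$. For the same reason $\lambda_0/\tilde\lambda$ is tight.

In both cases, with $b=0$ in the second, $\sup Z_b$ and $1/\int Z_b\,d\varpi$ are $O_P(1)$.

### 5.2. Proof of Theorems 2.1 and 2.2

Assume first that $N_0$ is bounded below. It suffices to prove

$$\sup|Z-Z_b|+\int|Z-Z_b|\,d\varpi\to0\quad\text{in probability}\tag{5.3}$$

for one accurate $b$ when $N_0\to\infty$, and for $b=0$ otherwise. Put $\gamma=\eta/(100d)$. We apply Lemma 2.2 on a central interval $\Lambda$.

**Case I: $N_0\ge\lambda_0^{6\gamma}$.** Take $b=\beta(\lambda_0)$ and $\Lambda=\{\lambda:|\log(\lambda/\lambda_0)|\le\lambda_0^{2\gamma}/\sqrt{N_0}\}$. Proposition 4.1(a) and (c) give $\mathrm ED\le C\lambda_0^{4\gamma-\eta}$.

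**Case II: $N_0<\lambda_0^{6\gamma}$.** Take $b=0$ and $\Lambda=[\lambda_0^{1-4d\gamma},n^{d+1}]$. Lemma 2.1 and Proposition 4.1(c) give $\mathrm ED\le C\lambda_0^{10\gamma-\eta/2}$.

In both cases $\varpi(\Lambda)\le C\lambda_0^{5\gamma}$, so (5.3) holds on $\Lambda$. By Section 5.1, $Z_b$ is negligible to the left of $\Lambda$, and in Case I also to the right.

We bound the tails of $Z$ with a test and an integrated score, in the manner of [6]. Let

$$\mathcal A=\{\lambda_0|V-\mathrm E_{\lambda_0}V|\le\lambda_0^\gamma\sqrt{N_0}\},\qquad h(\lambda)=\sqrt{N(\lambda)}\,\min(1,|\log(\lambda/\lambda_0)|).$$

Proposition 4.1(d) gives $\mathrm P_{\lambda_0}(\mathcal A)\to1$. On $L=(0,2\lambda_0]\setminus\Lambda$ we have $h\ge c\lambda_0^{2\gamma}$. For $\lambda\in L$ with $\lambda\ge\lambda_*$, the same proposition gives

$$\lambda|\mathrm E_\lambda V-\mathrm E_{\lambda_0}V|\ge c\,h(\lambda)\sqrt{N(\lambda)},\qquad\text{and hence}\qquad \mathrm P_\lambda(\mathcal A)\le\ell^Ch(\lambda)^{-4}.$$

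For $\lambda<\lambda_*$, monotonicity of $V$ in time gives $\mathrm P_\lambda(\mathcal A)\le\ell^Cn^{-2}$. There we use $\mathrm E_\lambda S_\lambda^2\le n\lambda$, which is the information in the primary process. By the Cauchy–Schwarz inequality,

$$\mathrm E_{\lambda_0}\Bigl[\int_L|Z'|\,d\lambda;\ \mathcal A\Bigr]\le\int_L\mathrm P_\lambda(\mathcal A)^{1/2}\|S_\lambda\|_2\frac{d\lambda}\lambda\le\ell^C(\lambda_0^{-2\gamma}+n^{-1/2})\to0.$$

The same bound holds for $\mathrm E_{\lambda_0}[\int_LZ\,d\varpi;\mathcal A]=\int_L\mathrm P_\lambda(\mathcal A)\,d\varpi$. Since $Z(0+)=0$ for a nonempty pattern, this settles the left tail.

In Case I we also have $\mathrm E_{\lambda_0}[Z(2\lambda_0);\mathcal A]\le\ell^CN_0^{-2}$, which settles the rest of $L$. With probability tending to one $\tilde\lambda<2\lambda_0$, and then $Z$ decreases beyond $2\lambda_0$ by Lemma 2.1. That range has $\varpi$-measure $O(\sqrt{N_0})$, so it is negligible too.

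In Case II it remains to treat $\lambda\ge\lambda_1=n^{d+1}$. The function $e^{\lambda V}g(\lambda)$ increases, while $Z/Z_0$ decreases. So on this range

$$1\ge\frac{(Z/Z_0)(\lambda)}{(Z/Z_0)(\lambda_1)}\ge\prod_x(1-e^{-\lambda_1v_x}).$$

By Lemma 4.1, $\mathrm E\sum_xe^{-\lambda_1v_x}\le CN(\lambda_1)\to0$, so the product tends to one. Also $\varpi[\lambda_1,\infty)\to0$. This proves (5.3).

Theorem 2.2(a) now follows from (5.1)–(5.3) and Proposition 4.1(b).

If $\lambda_0/n^d\to\infty$, then (4.4) gives $\mathrm P(X_{Kn^d}\ne X_\infty)\le CK^{-1/d}$ for each fixed $K$ and large $n$. This proves Theorem 2.2(c). It also transfers Theorem 2.1 from intensity $Kn^d$ to intensity $\lambda_0$, on letting $K\to\infty$.

Finally, in cases (b) and (c), $X_{\lambda_0}=X_{2\lambda_0}$ with probability bounded below. No estimator can then be consistent under both. The claim about Algorithm 5.1 is proved next. ∎

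### 5.3. Computing the correction

The constant $b$ is found by iterated simulation, a form of bias correction used by Kuk [7]. No arrival times are imputed, and each maximization is of a log-concave function of one variable.

---

**Algorithm 5.1** `Product_likelihood`

**Input:** pattern $X$ on a torus of volume $n$, scaled so that $R=1$

**Output:** correction $b$, estimate $\lambda$

1. Compute $V$ and all $v_x$. Set $b\leftarrow0$ and $J\leftarrow\lceil\log n\rceil$.
2. Set $\lambda\leftarrow\arg\max G_0$, which is $\infty$ if $V=0$.
3. **If** $\lambda<n^d/\log n$, **repeat** $J$ times:
   - draw $J^2$ independent Matérn III patterns of intensity $\lambda$;
   - set $b$ to the positive part of their average value of $T_\lambda/\lambda$;
   - set $\lambda\leftarrow\arg\max G_b$, using the data $X$.
4. Return $b$ and $\lambda$.

---

*Proof of the last claim of Theorem 2.1.* In cases (b) and (c), $n^d/\tilde\lambda$ is tight, so the algorithm returns $b=0$ with probability tending to one. In case (a), $\tilde\lambda/\lambda_0\to1$. So, with probability tending to one, the loop is skipped only when $b=0$ is accurate.

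Otherwise let $b_j$ be the $j$th iterate and put $e_j=\lambda_0|b_j-\beta(\lambda_0)|/\sqrt{N_0}$. Then $e_0\le\sqrt{N_0}\lambda_0^{-\eta}$. While $e_j\le c\sqrt{N_0}$, equations (4.2) and (5.1) put the maximizer of $G_{b_j}$ within relative distance $C(e_j+O_P(1))/\sqrt{N_0}$ of $\lambda_0$.

Since $\operatorname{Var}T_\lambda=O(N_0)$, each simulation error has conditional second moment $O(J^{-2})$ on the scale of $e_j$. Proposition 4.1(c) therefore gives, uniformly in $j$,

$$e_{j+1}\le C\lambda_0^{-\eta}\bigl(e_j+O_P(1)\bigr)+O_P(J^{-1/2}).$$

By induction $e_J=o_P(1)$, so the output is accurate. ∎

### 5.4. An unknown radius

Following [5], estimate $R$ by the minimum spacing $\hat R$ of the pattern.

**Theorem 5.1.** *In the setting of Section 2.2, suppose $\lambda_n\le n^{d-c}$ for some fixed $c>0$. Let $\check\lambda$ be the estimate from Algorithm 5.1 run with $\hat R$ in place of $R$. Then $\hat R-R=O_P(1/n)$ and $\sqrt I\log(\check\lambda/\lambda_n)=\Delta_n+o_P(1)$.*

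*Proof.* Take $cn$ disjoint balls of radius 4. For small $\theta$, each has probability at least $c\theta$ that its only arrivals by time 1 are two points, within 2 of its center and at a distance in $(1,1+\theta]$ from each other. Such points are both seen. Hence $\mathrm P(\hat R>1+\theta)\le e^{-cn\theta}$.

Fix $K$ and put $\theta=K/n$. Keeping the pattern fixed, let $T_\lambda(r)$ be computed with radius $r$. We claim that

$$\mathrm E\sup\bigl\{|T_\lambda(r)-T_\lambda(1)|:1\le r\le1+\theta,\ \lambda_0/2\le\lambda\le2\lambda_0\bigr\}\le K\lambda_0^{o(1)}=o(\sqrt{N_0}).\tag{5.4}$$

Local volumes are Lipschitz in $r$, so one cube contributes at most $C\lambda_0\theta$. Events of probability $O(\lambda_0^{-2})$ may thus be ignored. We can then pass to $\mathbb R^d$ and average over $R\in[1,2]$, as in Proposition 3.1.

For a pattern $Y$ and $x\in Y\cap B_2$, define the nonincreasing functions

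$$W_0(r)=|\{f_Y>r\}\cap B_{10}|,\qquad W_x(r)=|\{f_{Y\setminus\{x\}}>r\}\cap B_{10}|.$$

Then $v_x=W_x-W_0$. By (4.1) we may assume $W_0(R)\le w$. Where $v_x>2^dw$, the derivative $\varphi'$ is negligible. Up to negligible terms, the cube's contribution at radius $R$ is therefore at most

$$C\lambda_0\sum_W\int_R^{R+2\theta}|W'(r)|\,\mathbf 1\{W(r)\le Cw\}\,dr,$$

where $W$ runs over these functions. For each of at most $C\mathcal M$ patterns, the integral of this over $R$ is at most $C\lambda_0\theta w$. Lemma 3.4 and summation over cubes give (5.4).

Simulating with radius $r\le1+\theta$ amounts to replacing $(n,\lambda)$ by $(nr^{-d},\lambda r^d)$. By Lemma 3.3(b), $\lambda\beta(\lambda)/n$ depends on $n$ only through a term $O(\lambda e^{-cn^{1/d}})$. With Proposition 4.1(c), this shows that the simulated mean of $T_\lambda$ changes by $O(K+1)$.

Both changes add only $o_P(1)$ to the recursion for $e_j$. By (5.2) and (5.4), the final maximizer has the stated expansion. Letting $K\to\infty$ completes the proof. ∎

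## 6. Discussion

The integral (2.1) has one dimension for every observed point. At high intensity, however, only a fraction of order $\lambda^{-1/d}$ of the pattern carries information about $\lambda$. That part consists of small isolated pockets, and the final pattern shows both the size of each pocket and whether it was filled. This is why the arrival order can be ignored without loss of efficiency. It is also why estimation fails at $\lambda$ of order $n^d$, when the last pockets close.

The results concern data drawn from the model with $\lambda\to\infty$. They give the likelihood up to a factor independent of $\lambda$, and they do not provide a sampler for the arrival times. Some questions remain:

- **The size of the correction.** The proof gives a very small $\eta$. The true order of $\beta(\lambda)$ would show how far the choice $b=0$ can be used.
- **Varying intensity.** The natural analogue of $G_0$ integrates $\lambda(\cdot)$ over the vacant and private regions. It is log-concave in the coefficients of the linear basis expansion proposed in [5], but its accuracy is not proved here.
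- **Soft cores.** If the radii are random and unobserved, the private volumes are hidden too, and a different statistic is needed.
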